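# EFFICIENT CHANGE POINT ESTIMATION WITH AN UNKNOWN TREND AND AN UNKNOWN GAUSSIAN SPECTRUM

Claude

*Autonomous unpublished manuscript*

Short Title: Efficient Change Point Estimation

**Abstract**

A single jump is added to an unknown Lipschitz trend and to Gaussian errors with stationary increments. The spectral measure of the increments is unknown and subject only to a bound on its mass. Both it and the jump size $\Delta$ may vary with $n$. We construct one randomized procedure and compare it with an oracle who knows the trend, the spectrum and $|\Delta|$, and who sees a slightly perturbed stretch of $n|\Delta|/\mathrm{polylog}\,n$ observations containing the change. Under a signal-to-noise condition and a weak localization condition, the procedure is asymptotically at least as good for every bounded monotone loss, and gives asymptotically exact confidence limits.

In two settings we remove the restrictions on the oracle. For every fixed spectrum there is a critical size: smaller fixed jumps cannot be located consistently, and larger ones are located efficiently at rate $n^{-1}$. For power-law spectra with unknown memory parameter $|d|<1/2$, efficiency extends to vanishing jumps, down to a logarithmic factor from the smallest that can be located.

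*AMS subject classifications.* Primary 62G20; secondary 62M15.
*Key words and phrases.* Adaptive estimation, change point, long memory, oracle inequality.

## 1 Introduction

Suppose $Y_i=g(i/n)+\Delta\mathbf 1(i\ge m)+\epsilon_i$ for $0\le i\le n$, where $g$ has Lipschitz constant $\beta$. The increments $\xi_i=\epsilon_i-\epsilon_{i-1}$ form a centred stationary Gaussian sequence with spectral measure $F$ on $(-\pi,\pi]$. Since the level of $g$ is unknown, an *estimate* will mean a possibly randomized function of the differences
$$D_i=Y_i-Y_{i-1}=g_i+\Delta\mathbf 1(i=m)+\xi_i,\qquad |g_i|\le\beta/n.\tag{1}$$
All of $g,\Delta,m$ and $F$ may depend on $n$. We assume throughout that $\beta$, $|\Delta|$ and $\operatorname{var}\xi_0$ are bounded, and that $m/n$ stays away from 0 and 1. The measure $F$ may have gaps, atoms and a singular part.

For independent normal errors and a fixed jump, Loader (1996) showed that ignorance of the trend costs nothing in the limit. We ask whether this remains true when the covariance is also completely unknown and the jump may be small.

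A *loss* is a nondecreasing function $\ell:[0,\infty)\to[0,1]$ of the absolute error. Write $\ell_x=\mathbf 1(\cdot>x)$. Our benchmark $R_{N,\eta}(\ell)$ is the Bayes risk for estimating $t$ from
$$\pm\Delta\mathbf 1(i=t)+\xi_i+\eta\zeta_i,\qquad 1\le i\le N.$$
Here $t$ and the sign are uniformly distributed, the $\zeta_i$ are independent $N(0,1)$, and $F,|\Delta|,\eta$ are known. In particular, no estimate in (1) has risk below $R_{n,0}(\ell)$ on average over the location and sign. The noise level is measured by the interpolation error
$$v_w=\min\Big\{\operatorname{var}\sum_{|i|\le w}a_i\xi_i:\ a_0=1\Big\}.\tag{2}$$

We now define the procedure. Let $K=\lceil\log^{12}n\rceil$. Given a centre $k$, a trial size $\delta>0$ and an integer $W$, put $L=2K^2W$, $\rho=K^4\delta^2$, $\lambda_j=(j-\frac12)\pi/W$ and
$$\phi(t)=\operatorname{sinc}\Big(\frac{(1-K^{-1})\pi t}{2W}\Big)\operatorname{sinc}^K\Big(\frac{\pi t}{L}\Big),\qquad \operatorname{sinc}x=\frac{\sin x}{x}.$$
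For $1\le j\le W$ and $|p|<K$, form the tapered Fourier coefficients
$$z_{jp}=\sum_{|t|<L}\phi(t)e^{-\mathrm i\lambda_jt}D_{k+2pL+t}+\sqrt\rho\,\zeta_{jp},\tag{3}$$
where the $\zeta_{jp}$ are independent standard complex normal variables. Take independent $U_j$, uniform on $\{0,\dots,K-1\}$, and let $f_j$ be the average of $|z_{jp}|^2$ over $-U_j\le p<K-U_j$. Define
$$c_j=\frac{2}{\max(f_j,\rho/2)},\qquad \psi_j=c_jz_{j0},\qquad A(t)=\sum_j\operatorname{Re}(\psi_je^{\mathrm i\lambda_jt}),\qquad H=\sum_jc_j.\tag{4}$$
Thus $A(t)/H$ is a weighted estimate of the jump at $k+t$.

Write $\lceil x\rceil_b$ for the smallest number $e^{b(V+i)}\ge x$ with $i\in\mathbb Z$, where $V$ is uniform on $(0,1)$. All auxiliary variables are drawn afresh at each use.

1. Let $\kappa=1/\log\log n$. Let $\delta$ run through the powers of $1+\kappa$ in $[K^{20}/n,\log n]$, with $W=\lfloor n\delta/K^{13}\rfloor$, and let $k$ run through the centres for which (3) is defined. The pair $(k,\delta)$ *passes* if
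$$\delta|A(0)|-\delta^2H/2\ge(1+3\kappa)\log n .$$
Let $(\tilde m,\tilde\delta)$ be a passing pair with the largest $\delta$.

2. Take $\delta=\lceil\tilde\delta\rceil_{\log\log n}$, $W=\lfloor n\delta/K^4\rfloor$ and $M=\lfloor W/K^6\rfloor$. Cut the integers into blocks of length $M$ with a uniformly random origin, and let $k$ be the first point of the block containing $\tilde m$. Recompute (4). With $\bar A=\max_{0\le t<M}|A(t)|$, set
$$b=\big\lceil\min(\bar A/\sqrt H,\log^2n)^{-3/4}\big\rceil_1,\qquad \hat\Delta=\lceil\bar A/H\rceil_b,$$
$$\hat\pi(k+t)\propto\cosh(\hat\Delta A(t)),\qquad 0\le t<M.$$
If either step cannot be carried out, let $\hat\pi$ be uniform on $\{1,\dots,n\}$.

3. Draw $J=\lceil\log n\rceil$ points $T_i$ independently from the probability distribution $\hat\pi$. The estimate $\hat m_\ell$ minimizes $\sum_i\ell(|a-T_i|)$ over integers $a$.

To state the main result, put
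$$w=\Big\lfloor\frac{n|\Delta|}{K^{20}}\Big\rfloor,\qquad N=\Big\lfloor\frac{n|\Delta|}{K^{11}}\Big\rfloor,\qquad \eta^2=\frac{\Delta^2}{KN},\qquad s=\frac{|\Delta|}{\sqrt{v_w}}.\tag{5}$$

**Theorem 1** *Suppose that $w\ge1$,*
$$\liminf_{n\to\infty}\ s^2/\log n>2,\tag{6}$$
$$R_{N,\eta}(\ell_{\exp\sqrt s})\to0.\tag{7}$$
*Then, uniformly over all losses,*
$$E\ell(|\hat m_\ell-m|)\le R_{N,\eta}(\ell)+o(1).\tag{8}$$
*Moreover, if $V$ is an independent uniform variable,*
$$\hat\pi\{i:i<m\}+V\hat\pi(m)\xrightarrow{\mathcal L}U(0,1).\tag{9}$$

Since the theorem applies to arbitrary sequences, it is uniform over any class of parameters on which its hypotheses hold uniformly. By (9), quantiles of $\hat\pi$ are asymptotically exact confidence limits after randomization at the endpoints.

The length $N$ is, apart from logarithms, the distance over which the trend can move by $|\Delta|$. The perturbation $\eta$ adds to the oracle's series a random walk of total variance $\Delta^2/K$. Condition (7) is used only because $|\Delta|$ is estimated, and it holds trivially if $s\ge\log^2n$.

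Call the procedure *efficient* if (9) holds and, uniformly over losses,
$$E\ell(|\hat m_\ell-m|)\le R_{n,0}(\ell)+o(1).\tag{10}$$
The oracle in (10) has the whole sample, without perturbation. Let $\hat m$ be a median of $\hat\pi$.

**Theorem 2** *Let $F$ and $\Delta$ be fixed, and define $\Delta_c\in[0,\infty]$ by*
$$\Delta_c^2=\limsup_{x\to\infty}\,2v_x\log x .$$

(i) *If $|\Delta|<\Delta_c$, no estimate of $\tau$ in the model $m=\lceil n\tau\rceil$ is consistent for almost every $\tau\in(0,1)$, even if $g$, $F$ and $\Delta$ are known.*

(ii) *If $|\Delta|>\Delta_c$, the procedure is efficient and $\hat m-m=O_p(1)$.*

Away from one value of $|\Delta|$, therefore, a fixed jump that can be located at all can be located efficiently without knowing the nuisance parameters. Part (i) also shows that the constant 2 in (6) cannot be lowered.

For small jumps, consider spectra of the form
$$dF=S(\lambda)\frac{d\lambda}{2\pi},\qquad S(\lambda)=|\lambda|^{2-2d}S_0(\lambda),\tag{11}$$
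where $S_0$ is continuous at 0 and bounded away from 0 and $\infty$. This includes fractional ARIMA errors with memory parameter $d$.

**Theorem 3** *Let $F$ be fixed and satisfy (11) with $|d|<\frac12$. Let $\Delta\to0$, and put $\Delta_n^*=n^{-(1-2d)/(3-2d)}$.*

(i) *If $\Delta=o(\Delta_n^*)$, no estimate of $m/n$ is consistent uniformly over trends with a given Lipschitz constant $\beta>0$.*

(ii) *If $|\Delta|\ge\Delta_n^*\log^{125}n$, the procedure is efficient and $\hat m-m=O_p(|\Delta|^{-2/(1-2d)})$.*

The powers of $\log n$ were chosen to shorten the proofs and are not meant for practical use. We do not treat $|\Delta|=\Delta_c$, unbounded losses or non-Gaussian errors.

## 2 Comparisons

Loader (1996) recovered the limit law of Hinkley (1970) from a difference of one-sided smoothers. Following Ritov (1990), who studied efficiency for independent observations with unknown distributions, Loader also suggested exponential weighting of that statistic for quadratic loss. Our $\hat\pi$ is a weighting of this type. Refining a rough estimate locally is familiar from Müller and Song (1997) and Gijbels, Hall and Kneip (1999).

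For dependent errors, the closest results concern rates or the limit laws of particular estimates. Without a trend, Lavielle and Moulines (2000) and Ben Hariz, Wylie and Zhang (2007) obtain the rate $n^{-1}$ under polynomial bounds on the dependence. Wu and Zhou (2019) allow a smooth trend, many small jumps and nonstationary short-memory errors, and obtain rates that are optimal up to logarithms. These papers cover non-Gaussian errors, but do not establish the optimal risk.

For small jumps under long memory, Horváth and Kokoszka (1997) find the limit law of a cumulative sum estimate. It is driven by the partial sums of the errors, which have Hurst index $\frac12+d$. By (21) below, the likelihood is instead driven by a process of index $\frac12-d$. Theorem 3 attains the optimal risk for this likelihood, and $d$ is never estimated.

Weighting by an estimated spectrum goes back to Hannan (1963), and was extended to long memory by Hidalgo and Robinson (2002). Their arguments use consistency of the spectral estimate. Our $f_j$ is an estimate of the kind proposed by Welch (1967), and it need not be consistent: a band containing an atom has a random amplitude that averaging does not remove.

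Three facts replace consistency. First, the random offset $U_j$ makes each band's score satisfy the information identity, up to a small error, whatever the spectrum. Second, Jensen's inequality and a polynomial inequality show that the bands retain the oracle's information. Third, no band is influential, so the scores can be replaced by Gaussian ones.

The last step uses Lindeberg's method, as in Chatterjee (2006). We use the stability of exponential weights as in Chernozhukov, Chetverikov and Kato (2013), and randomized replacement as in Deng and Zhang (2020). Random rounding is a version of Le Cam's discretization device, also used by Impagliazzo, Lei, Pitassi and Sorrell (2022).

To illustrate Theorem 2, we evaluate $\Delta_c$. Loader improved on Müller (1992) by using weights that are positive at the origin. Here we use weights with a pole there, as in Lukács (1920). The contrast
$$C_x=\sum_{j=1}^x\frac{\epsilon_{j-1}-\epsilon_{-j}}{j-1/2}$$
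is a combination of the $\xi_i$, $|i|<x$, in which $\xi_0$ has coefficient $\log x+O(1)$. Its transfer function is $q_x(\lambda)/\sin(\lambda/2)$, where $q_x(\lambda)=\sum_{j\le x}\sin((j-\frac12)\lambda)/(j-\frac12)$. On $(0,\pi]$ we have $q_x=O(\min(1,x\lambda))$ and $q_x=\pi/2+O(1/(x\lambda))$.

If the errors are stationary, $\operatorname{var}C_x$ is therefore bounded. Hence $\Delta_c=0$ for every stationary Gaussian error sequence.

If (11) holds with $d=\frac12$, then $\operatorname{var}C_x\sim\pi S_0(0)\log x$. In the other direction, Parseval's identity and the Cauchy–Schwarz inequality give
$$\frac1{v_x}\le\frac1{2\pi}\int\Big|1-\frac1x\sum_{x<t\le2x}e^{\mathrm it\lambda}\Big|^2\frac{d\lambda}{S(\lambda)}\sim\frac{\log x}{\pi S_0(0)}.$$
Thus $\Delta_c^2=2\pi S_0(0)$. For $\frac12<d<\frac32$ we have $1/v_x\le(2\pi)^{-1}\int S^{-1}<\infty$, so $\Delta_c=\infty$.

## 3 Proofs

By symmetry we take $\Delta>0$. Statements are for large $n$, and $C,c$ denote positive constants. Complex variables are regarded as vectors in $\mathbb R^2$ when covariance matrices are taken.

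Call a nonrandom triple $(k,\delta,W)$ *regular* if (3) is defined, $\Delta\le\delta\le\log^2n$ and $K^6\le W\le n\delta/K^4$. Let $P_0$ denote the idealized model in which the trend is deleted from (3) and the sum involving $\xi$ is extended to all $t\in\mathbb Z$.

Under $P_0$, write $z_{jp}=\mu_{jp}+y_{jp}$, where $y_{jp}$ is centred and $\mu_{jp}$ is the contribution of the jump. Then $|\mu_{jp}|\le\Delta$, and $\mu_{jp}\neq0$ for at most one $p$. With $t_0=m-k$,
$$\mu_{j0}=\Delta\phi(t_0)e^{-\mathrm i\lambda_jt_0}\mathbf 1(|t_0|<L).$$
Let $B_j=((j-1)\pi/W,j\pi/W)$. The first three lemmas hold uniformly over regular triples.

**Lemma 1** *For every event $G$ determined by the $z_{jp}$ and $U_j$,*
$$|P(G)-P_0(G)|\le C/K,\qquad P(G)\le2P_0(G)+n^{-2}.\tag{12}$$
*Under $P_0$ the pairs $(\psi_j,c_j)$ are independent, with $\delta|\psi_j|\le CK^{-3/2}$ and $\delta^2c_j\le4K^{-4}$. There are numbers $h_j>0$, not depending on $k$ or $m$, such that*
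$$\begin{aligned}E_0c_j&=h_j(1+O(K^{-1/2})),\\ E_0\psi_j&=h_j(\mu_{j0}+O(\Delta K^{-1/2})),\\ \operatorname{cov}_0\psi_j&=h_j(I+O(K^{-1/2})),\end{aligned}\tag{13}$$
$$1/h_j\le(1+C/K)\{\rho/2+2W^2F(B_j)\}.\tag{14}$$
*If $|t_0|<L$, then $e^{\mathrm i\lambda_jt_0}E_0\psi_j$ is real.*

Put $h=\sum_jh_j$, $h_j^*=(1+K^{-1/2})h_j$ and $\hat u(\lambda)=\sum_tu_te^{\mathrm it\lambda}$.

**Lemma 2** *Let $u$ be a real vector indexed by at most $W/K^6$ consecutive integers, and let $\Sigma$ be the covariance matrix of the corresponding $\xi_i$. Then*
$$\sum_jh_j^*|\hat u(\lambda_j)|^2\ge u^T(\Sigma+\rho W^{-1}I)^{-1}u.$$

Let $M=\lfloor W/K^6\rfloor$ and suppose $0\le t_0<M$. For $\theta=(t,\sigma)$ in $\Theta=\{0,\dots,M-1\}\times\{\pm1\}$, define
$$X_\theta=\Delta\{\sigma A(t)-A(t_0)\},\qquad \pi_\alpha(\theta)\propto e^{\alpha X_\theta}.$$
Define $\pi_\alpha^*$ in the same way from independent normal variables $\psi_j^*$ with means $\Delta h_j^*e^{-\mathrm i\lambda_jt_0}$ and covariances $h_j^*I$.

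**Lemma 3** *We have $E_0e^{X_\theta/2}\le1$. Uniformly in nonrandom $\alpha\in[1,2]$, the unconditional law under $P_0$ of $J$ draws from $\pi_\alpha$ is within $C/\log n$ in total variation of that of $J$ draws from $\pi^*_\alpha$.*

**Lemma 4** *Put $r=1$ in the setting of Theorem 2(ii), and $r=\Delta^{-2/(1-2d)}$ in that of Theorem 3(ii). In both cases the hypotheses of Theorem 1 hold, and*
$$\sup_\ell|R_{N,\eta}(\ell)-R_{n,0}(\ell)|\to0,\qquad \lim_{T\to\infty}\limsup_{n\to\infty}R_{N,\eta}(\ell_{Tr})=0.$$

We derive the theorems from these lemmas and then prove the lemmas. We shall use the elementary bound
$$\log Ee^Z\le EZ+\tfrac12(1+C\varepsilon)\operatorname{var}Z\qquad\text{if }|Z|\le\varepsilon\le1.\tag{15}$$

**Proof of Theorem 1:** Take a minimizer in the definition of $v_x$, shift its largest coefficient in absolute value to the origin, and divide by that coefficient. This gives a filter $a^{(x)}$ supported on $[-2x,2x]$ with
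$$a^{(x)}_0=1,\qquad\|a^{(x)}\|^2\le3x,\qquad\operatorname{var}\sum_ia_i^{(x)}\xi_i\le v_x .$$
Let $\bar s=\min(s,\log^2n)$. Suppose $4w+1\le W/K^6$ and $w\rho/W\le\Delta^2/K$. Apply Lemma 2 to the unit vector at 0, and then the Cauchy–Schwarz inequality with $a^{(w)}$. This yields
$$\Delta^2h\ge\frac{1-o(1)}{s^{-2}+3/K}\ge(1-o(1))\bar s^2.\tag{16}$$
Both suppositions hold in Step 1 for $\Delta\le\delta\le2\Delta$, and in Step 2 for $\Delta\le\delta\le\Delta\log n$. In the latter case we also have $\rho/W\le\eta^2$.

*The preliminary estimate.* Take $k=m$ and a trial size in $[\Delta,(1+\kappa)\Delta]$. Under $P_0$, the variable $\delta A(0)-\delta^2H/2$ has mean $(\frac12+o(1))\Delta^2h$ and variance $O(\Delta^2h)$. By (6), (12) and (16), this pair passes with probability tending to one.

Now take a pair with $\delta\ge\Delta$ for which either $|k-m|\ge L$ or $\delta\ge3\Delta/\kappa$. Then $|\mu_{j0}|\le\kappa\delta/3$. By (13) and (15),
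$$\log E_0\exp\{(1-\kappa)(\pm\delta\operatorname{Re}\psi_j-\delta^2c_j/2)\}\le(1-\kappa)\delta^2h_j\Big(\frac\kappa3-\frac\kappa2+O(K^{-1/2})\Big)\le0 .$$
Since $(1-\kappa)(1+3\kappa)\ge1+\kappa$, Markov's inequality and (12) show that the pair passes with probability at most $4n^{-1-\kappa}+n^{-2}$. There are $O(n\kappa^{-1}\log n)$ pairs. Hence, with probability tending to one,
$$\Delta\le\tilde\delta\le3\Delta/\kappa,\qquad|\tilde m-m|\le2n\tilde\delta/K^{11}.$$

When the same $V$ is used for both roundings,
$$P(\lceil x\rceil_b\ne\lceil x'\rceil_b)\le|\log(x/x')|/b.\tag{17}$$
Likewise, $\tilde m$ and $m$ fall in different blocks with conditional probability at most $|\tilde m-m|/M$. At a cost of $o(1)$ we may therefore run Step 2 with $(\tilde m,\tilde\delta)$ replaced by $(m,\Delta)$.

After this replacement, $(\delta,k)$ is independent of the data and $\delta\in[\Delta,\Delta\log n]$. Given $\delta$, the offset $t_0$ is uniform on $\{0,\dots,M-1\}$. We condition on $\delta$; all bounds below are uniform in it. By (12) we may work under $P_0$.

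*A Gaussian experiment.* Suppose $(t_0,\sigma_0)$ is uniform on $\Theta$ and one observes the $\psi_j^*$ with their means multiplied by $\sigma_0$. The posterior distribution is $\pi_1^*$. The joint law of $t_0$ and the location marginals of the $\pi^*_\alpha$ does not depend on $\sigma_0$. Let $R^*(\ell)$ be the Bayes risk for $t_0$.

This is a normal linear model for the vector $u\in\mathbb R^M$ with the single nonzero entry $\sigma_0\Delta$ at $t_0$. By Lemma 2, its least squares estimate has covariance at most $\Sigma+\eta^2I$. Adding independent normal noise reproduces the oracle's observations, as in Hansen and Torgersen (1974). Thus $R^*(\ell)\le R_{M,\eta}(\ell)$.

In the oracle's problem of size $M$, slide $a^{(w)}$ along the data and maximize the absolute output. At the true location the output is $\pm\Delta+o_p(\Delta)$. At distances greater than $2w$ it is centred normal with variance at most $\Delta^2(s^{-2}+3/K)$. By (6) and a union bound, the maximizer is within $2w$ of the truth with probability tending to one.

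Cut that sample into blocks of length $N$. Since $w=o(N)$ and $N=o(M)$, the maximizer and the truth lie in the same complete block with probability tending to one. Using the Bayes rule for size $N$ in that block gives
$$R^*(\ell)\le R_{N,\eta}(\ell)+o(1)\tag{18}$$
uniformly in $\ell$. Given the observations, a posterior draw and the truth have the same law. Therefore
$$E\pi_1^*(|t-t_0|>2x)\le2R_{N,\eta}(\ell_x)+o(1).\tag{19}$$
Let $\mathcal S=\{\theta:|t-t_0|\le2e^{\sqrt{\bar s}}\}$. Then $\pi_1^*(\mathcal S)\to1$ in probability, by (7) if $s<\log^2n$ and trivially otherwise. By Lemma 3 the same is true of $\pi_1(\mathcal S)$.

*The estimated size.* When $\pi_1(\mathcal S)\ge\frac12$,
$$0\le\Delta\{\bar A-A(t_0)\}=\max_\Theta X_\theta\le\log(2|\mathcal S|)+\max_{\mathcal S}X_\theta .$$
The right side is $O_p(\sqrt{\bar s})$, because $E_0e^{X_\theta/2}\le1$.

Put $s_1=\Delta\sqrt h$, so that $s_1\ge\bar s/2$ by (16). We have $\phi(t_0)=1-O(M^2/W^2)$ and $\operatorname{var}_0H\le4E_0H/\rho$. Hence (13) gives
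$$H/h=1+O_p(K^{-1/2}),\qquad\bar A/(\Delta h)=1+O_p(K^{-1/2}+s_1^{-1}).$$
By (17), we may replace $b$ by $\lceil\min(s_1,\log^2n)^{-3/4}\rceil_1$, and then $\hat\Delta$ by $\lceil\Delta\rceil_b$.

Now $\hat\pi(k+\cdot)$ is the location marginal of $\pi_\alpha$. Here $\alpha=\hat\Delta/\Delta$ is independent of $t_0$ and of the $\psi_j$, and $1\le\alpha\le1+C\bar s^{-3/4}$. By Lemma 3 we may take the draws in Step 3 from $\pi_\alpha^*$.

*Conclusion.* Both $\pi_\alpha^*$ and $\pi_1^*$ dominate $(\pi_1^*)^\alpha$ pointwise. By Hölder's inequality,
$$\|\pi^*_\alpha-\pi^*_1\|_1\le2\big(1-\pi_1^*(\mathcal S)^\alpha|\mathcal S|^{1-\alpha}\big)\to0$$
in probability. The empirical distribution function of the $J$ drawn locations is thus uniformly within $o_p(1)$ of the posterior distribution function in the Gaussian experiment.

Every function $t\mapsto\ell(|a-t|)$ is a constant plus a mixture, of total weight at most one, of indicators of complements of intervals. The posterior expected loss of $\hat m_\ell$ therefore exceeds the minimum by $o_p(1)$, uniformly in $\ell$. With (18) this proves (8).

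For a true posterior, the quantity in (9) is exactly uniform. This proves (9). The argument also shows that (19) holds for $\hat\pi\{i:|i-m|>2x\}$. □

**Proof of Theorems 2 and 3:** Parts (ii) follow from Theorem 1, Lemma 4 and the last remark.

For Theorem 2(i), subtract the trend and suppose a consistent estimate exists. Let $m$ be uniform on $\{1,\dots,2^i\}$. Let $\varepsilon_i$ be the conditional entropy, given $D_1,\dots,D_{2^i}$, of the indicator that $m$ is in the first half. Dominated convergence and Fano's inequality give $\varepsilon_i\to0$.

Now let $n=2^l$, and reveal the binary digits of $m-1$ starting with the most significant. Given the first $l-i$ digits, $m$ is uniform on a known block of length $2^i$. By stationarity, the next digit has conditional entropy at most $\varepsilon_i$ given the data. The mutual information between $m$ and the data is therefore at least
$$\log n-\sum_{i\le l}\varepsilon_i=(1-o(1))\log n.$$

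It is also at most the average Kullback–Leibler divergence from the model with no jump. Since $\Delta_c>0$, the covariance matrix $\Sigma$ of $\xi_1,\dots,\xi_n$ is nonsingular, and this average is
$$\frac{\Delta^2}{2n}\sum_i(\Sigma^{-1})_{ii}\le\frac{\Delta^2}{2v_n}.$$
Thus $2v_n\log n\le\Delta^2+o(1)$ along powers of two, and by monotonicity along all $n$. This contradicts $\Delta<\Delta_c$.

For Theorem 3(i), let $l=\lceil n\Delta/\beta\rceil$. Take $g_i=-\Delta/l$ for $m\le i<m+l$, and $g_i=0$ otherwise. By convexity, the Kullback–Leibler divergence of the data from pure noise is at most
$$\max_{0\le t<l}\frac{\Delta^2}{4\pi}\int\frac{|e^{\mathrm it\lambda}-1|^2}{S(\lambda)}\,d\lambda\le C\Delta^2(n\Delta)^{1-2d}\to0 .$$
The law of pure noise does not depend on $m$, so consistent estimation is impossible. □

**Proof of Lemma 1:** The function $\phi$ is the characteristic function of a sum of independent uniform variables. Their sum has a continuous density supported on $[-\pi/2W,\pi/2W]$. Thus $\Phi(\lambda)=\sum_t\phi(t)e^{\mathrm it\lambda}$ satisfies $0\le\Phi\le2W/(1-K^{-1})$, and $\Phi(\lambda-\lambda_j)$ vanishes outside $B_j$ modulo $2\pi$. The sequences $\phi(t)e^{-\mathrm i\lambda_jt}$ are consequently orthogonal, with squared norms at most $3W$.

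By Bessel's inequality, the trend contributes to $(z_{jp})$ a vector of squared norm at most
$$2K\cdot3W\cdot2L\beta^2/n^2\le C\rho K^{-9}.$$
Also $\sum_{|t|\ge L}|\phi(t)|\le4L\pi^{-K}$. By Markov's inequality, extending the noise sums changes $(z_{jp})$ by a vector of squared norm at most $\rho K^{-9}$, except with probability $o(n^{-2})$.

Conditionally on $\xi$, the two models differ by a shift of the normal vector $\sqrt\rho\,\zeta$. Outside the exceptional event, their log likelihood ratio is normal with mean and variance $O(K^{-9})$. This gives both parts of (12).

The supports of the functions $\Phi(\lambda-\lambda_j)$ show that $Ey_{jp}y_{j'p'}=0$ always, and that $Ey_{jp}\bar y_{j'p'}=0$ for $j\ne j'$. Hence the Gaussian sequences $(y_{jp})_p$ are independent for different $j$. Each is stationary in $p$, and its law is invariant under multiplication by a complex number of modulus one. Moreover
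$$E|y_{jp}|^2\le\rho+4W^2F(B_j)/(1-K^{-1})^2 .$$
The bounds on $\psi_j$ and $c_j$ follow from (4) and $|z_{j0}|^2\le Kf_j$.

Fix $j$. Let $f^0,c^0,\psi^0$ be computed from $y$ in place of $z$, and define $h_j=Ec^0$. Conditionally on $\xi$ and $U_j$, the variable $2Kf^0/\rho$ is noncentral $\chi^2_{2K}$. So $P(f^0<\rho/2)\le e^{-cK}$. Jensen's inequality gives $h_j\ge2/(Ef^0+\rho e^{-cK})$, which proves (14). In particular $\rho h_j\ge n^{-C}$.

By stationarity, the block $(y_{j,p-U_j})_{0\le p<K}$ is independent of $U_j$. It determines $f^0$, and $y_{j0}$ is its entry at the uniform position $U_j$. Hence
$$E(|y_{j0}|^2\mid f^0)=f^0 .$$
Since $c^0f^0=2$ unless $f^0<\rho/2$, it follows that $E|\psi^0|^2=2h_j(1+O(K^{-1}))$. Rotation invariance now gives $E\psi^0=0$ and $\operatorname{cov}\psi^0=h_j(1+O(K^{-1}))I$.

The jump changes $\sqrt{f^0}$ by at most $\Delta/\sqrt K$. Therefore
$$|c_j-c^0|\le C\Delta K^{-1/2}(c^0)^{3/2}\le CK^{-5/2}c^0 .$$
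Write $\psi_j-\psi^0=c_j\mu_{j0}+(c_j-c^0)y_{j0}$. The last term has expected modulus at most
$$C\Delta K^{-1/2}E(\sqrt{c^0}\,|\psi^0|)\le C\Delta K^{-1/2}h_j .$$
Also $E|\psi_j-\psi^0|^2\le CK^{-4}h_j$. These bounds prove (13).

Finally, given $U_j$ and all the moduli $|y_{jp}|$, the phase of $y_{j0}$ is uniform. If $|t_0|<L$, reflecting $y_{j0}$ in the line $\mathbb Re^{-\mathrm i\lambda_jt_0}$ preserves $c_j$ and reflects $\psi_j$. So $E_0\psi_j$ lies on that line. □

**Proof of Lemma 2:** Shift the index set to start at 0, and let $a=(\Sigma+\rho W^{-1}I)^{-1}u$. Let $\underline u_j$ and $\underline a_j$ be the infima of $|\hat u|$ and $|\hat a|$ on $B_j$. We first show that
$$u^Ta\le(1+C/K)\,W^{-1}\sum_j\underline u_j\underline a_j.\tag{20}$$

Divide $[0,\pi]$ into intervals, each made of between $K^6$ and $2K^6$ bands. On one such interval $\Lambda$, let $Q_u,Q_a$ be the Taylor polynomials of degree $K$ of $\hat u,\hat a$. The length of $\Lambda$ times the largest index is at most $2\pi$. So the approximation errors are at most $e^{-K}\|u\|$ and $e^{-K}\|a\|$.

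Suppose $Q_uQ_a$ is not identically zero. Call a band *bad* if it is within $K^2\pi/W$ of a complex root of this product. There are $O(K^3)$ bad bands, which form a fraction $O(K^{-3})$ of $\Lambda$.

Markov's polynomial inequality states that $\max_\Lambda|Q'|\le2(\deg Q)^2|\Lambda|^{-1}\max_\Lambda|Q|$. It implies
$$\max_\Lambda|Q_uQ_a|\le CK^2|\Lambda|^{-1}\int_\Lambda|Q_uQ_a| .$$
The bad bands thus carry a fraction $O(1/K)$ of this integral.

On any other band, the logarithmic derivatives of $Q_u$ and $Q_a$ have modulus at most $W/(\pi K)$. So $|Q_u|$ and $|Q_a|$ each vary there by a factor of at most $e^{1/K}$. Summing over bands and intervals gives
$$u^Ta\le\frac1\pi\int_0^\pi|\hat u\hat a|\le\frac{1+C/K}{W}\sum_j\underline u_j\underline a_j+C\sqrt n\,e^{-K}\|u\|\|a\| .$$
The matrix $\Sigma+\rho W^{-1}I$ has condition number at most $n^C$, so $\|u\|\|a\|\le n^Cu^Ta$. This proves (20).

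By (14), Parseval's identity and the symmetry of $F$,
$$\sum_j\frac{\underline a_j^2}{W^2h_j}\le(1+C/K)\Big(\frac{\rho}{2W}\|a\|^2+a^T\Sigma a\Big)\le(1+C/K)\,u^Ta .$$
The Cauchy–Schwarz inequality in (20) now gives $u^Ta\le(1+C/K)\sum_jh_j\underline u_j^2$. This suffices, since $C/K\le K^{-1/2}$. □

**Proof of Lemma 3:** For $\theta=(t,\sigma)$ put
$$\omega_{\theta j}=\sigma e^{\mathrm i\lambda_j(t-t_0)}-1,\qquad q_{\theta j}=\Delta^2h_j|\omega_{\theta j}|^2,\qquad q_\theta=\sum_jq_{\theta j}.$$
Then $X_\theta=\sum_jX_{\theta j}$, where $X_{\theta j}=\Delta\operatorname{Re}(\chi_j\omega_{\theta j})$ and $\chi_j=e^{\mathrm i\lambda_jt_0}\psi_j$. Define $\chi_j^*$ and $X^*_{\theta j}$ similarly.

By Lemma 1 and $\Delta^2h_j\le4K^{-4}$, both $\chi=\chi_j$ and $\chi=\chi_j^*$ have a real mean $\Delta h_j(1+O(K^{-1/2}))$ and second moment matrix $h_j(I+O(K^{-1/2}))$. Both also satisfy
$$E\{e^{8\Delta|\chi|}|\Delta\chi|^3\}\le CK^{-1/2}\Delta^2h_j .$$
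Since $\operatorname{Re}\omega_{\theta j}=-|\omega_{\theta j}|^2/2$, both $X_{\theta j}$ and $X^*_{\theta j}$ have mean $-(\frac12+o(1))q_{\theta j}$ and variance $(1+o(1))q_{\theta j}$. By (15) and the normal moment generating function, $Ee^{X_{\theta j}/2}$ and $Ee^{X^*_{\theta j}/2}$ are at most $e^{-q_{\theta j}/10}$. This proves the first assertion.

For $x\in\mathbb R^\Theta$, let $p_x(\theta)\propto e^{\alpha x_\theta}$. Let $\Psi(x)$ be the probability that $J$ draws from $p_x$ fall in a given subset of $\Theta^J$. The derivatives of $\Psi$ in a direction $y$ are joint cumulants of the indicator of that set and copies of $\alpha\sum_{i\le J}y_{\theta_i}$. Hence
$$|\partial_y^l\Psi(x)|\le CJ^3\sum_\theta p_x(\theta)|y_\theta|^l,\qquad l=1,2,3.$$
Also $p_{x+y}\le e^{4\|y\|_\infty}p_x$.

Expand $\Psi(x+X_{\cdot j})$ and $\Psi(x+X^*_{\cdot j})$ to second order about $x$. The two increments have means differing by $O(K^{-1/2}q_{\theta j})$ in coordinate $\theta$, because the means of $\chi_j$ and $\chi_j^*$ are real. For the quadratic terms, diagonalize the difference of the two $2\times2$ second moment matrices. For the remainders, use the third moment bound. Together these give
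$$|E\Psi(x+X^*_{\cdot j})-E\Psi(x+X_{\cdot j})|\le CJ^3K^{-1/2}\sum_\theta p_x(\theta)q_{\theta j}.$$

Form $X^\gamma$ by using $\chi_j^*$ with probability $\gamma$ and $\chi_j$ otherwise, independently over $j$. Let $X^\gamma_{-j}$ omit the $j$th term. That term is independent of the others, and has supremum norm at most one with probability at least $\frac12$. So $Ep_{X^\gamma_{-j}}(\theta)\le CEp_{X^\gamma}(\theta)$. Differentiating in $\gamma$ and applying the last display with $x=X^\gamma_{-j}$, we obtain
$$\Big|\frac d{d\gamma}E\Psi(X^\gamma)\Big|\le CJ^3K^{-1/2}\sum_\theta q_\theta\,Ep_{X^\gamma}(\theta).$$

The coordinate of $X^\gamma$ at $(t_0,1)$ is zero. Therefore
$$Ep_{X^\gamma}(\theta)\le E\min(1,e^{\alpha X^\gamma_\theta})\le Ee^{X^\gamma_\theta/2}\le e^{-q_\theta/10}.$$
Splitting the sum at $q_\theta=\log^2n$ bounds it by $\log^2n+1$. Finally $J^3K^{-1/2}\log^2n=O(1/\log n)$, and integration over $\gamma\in[0,1]$ completes the proof. □

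**Proof of Lemma 4:** In the fixed case, (6) holds because $\log w\sim\log n$.

In the vanishing case, let $\varphi$ be real, smooth and compactly supported. Poisson summation and (11) give, as $x\to\infty$,
$$x^{1-2d}\operatorname{var}\sum_i\varphi(i/x)\xi_i\to\mathcal Q(\varphi):=\frac{S_0(0)}{2\pi}\int_{\mathbb R}|\hat\varphi(\omega)|^2|\omega|^{2-2d}d\omega .$$
Thus $v_x\le Cx^{2d-1}$. The assumed lower bound on $\Delta$ yields $(w/r)^{1-2d}\ge c\log^{20}n$. So $s^2\ge c\log^{20}n$, which gives (6) and (7).

Consider either oracle problem, with sample size $\nu=N$ or $\nu=n$. Shift the true location to 0, take the true sign positive, and use the same sequence $\xi$ in both problems. Fix $\varepsilon>0$. We may assume that the sample contains $[-\varepsilon\nu,\varepsilon\nu]$, since the other locations have prior probability $2\varepsilon+o(1)$. Let $Z_\theta$ be the likelihood ratio of $\theta=(t,\sigma)$ to the truth.

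*Distant locations.* Fix $T$ and a level $\Delta_2<\Delta$. Let $G$ be the event that the output of $a^{(x)}$ at 0 exceeds $\Delta_2$ in absolute value, for every power of two $x$ in $[Tr/4,\varepsilon\nu/2]$. Each output has variance at most $v_x+3\Delta^2/K$, and has mean $\Delta$ under the truth. Under a hypothesis with $|t|>Tr$, one of these filters, with $x\ge\varepsilon|t|/4$, does not reach $t$ and has mean zero.

In the fixed case choose $\Delta_c<\Delta_1<\Delta_2<\Delta$. For large $T$ and $n$ the variances are at most $\Delta_1^2/(2\log x)$. Hence
$$P(G^c)\le\sum_xx^{-(\Delta-\Delta_2)^2/\Delta_1^2},\qquad P_\theta(G)\le2(\varepsilon|t|/4)^{-\Delta_2^2/\Delta_1^2}.$$
In the vanishing case take $\Delta_2=\Delta/2$. Each error probability at scale $x$ is then at most $2\exp(-c(x/r)^{1-2d})+2e^{-cK}$.

In both cases, $P(G^c)$ and $r^{-1}\sum_{|t|>Tr}P_\theta(G)$ tend to zero as first $n$ and then $T$ tend to infinity. Since $E(Z_\theta\mathbf 1_G)\le P_\theta(G)$, the same is true in probability of $r^{-1}\sum_{|t|>Tr}Z_\theta$.

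*Nearby locations.* Let $u$ be the mean vector under $\theta$ minus the true one. Put
$$V_\theta=\sup_a\{2a^Tu-a^T\Sigma a-\eta^2\|a\|^2\},$$
where $a$ is supported on the sample, and $\eta=0$ if $\nu=n$. Then $Z_\theta=\exp(\Gamma_\theta-V_\theta/2)$ with $\Gamma_\theta\sim N(0,V_\theta)$, or $Z_\theta=0$ if $V_\theta=\infty$.

Define $V_\theta^\infty\ge V_\theta$, $\Gamma_\theta^\infty$ and $Z_\theta^\infty$ for the unperturbed doubly infinite sequence, taking the supremum over all finitely supported $a$. When $V_\theta^\infty<\infty$, the variable $\Gamma_\theta$ is the orthogonal projection of $\Gamma_\theta^\infty$ on the observed noise. It follows that
$$E|Z_\theta-Z_\theta^\infty|\le(V^\infty_\theta-V_\theta)^{1/2}.$$

In the fixed case, the variational formula gives $V_\theta\to V_\theta^\infty$. Thus $Z_\theta\to Z_\theta^\infty$ in probability for each $\theta$, whether or not $V_\theta^\infty$ is finite. Also $\sum_\theta Z_\theta\ge1$.

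In the vanishing case, let $\sigma=1$ and $t/r\to x$. The Cauchy–Schwarz inequality and dominated convergence give
$$V^\infty_\theta\le\frac{\Delta^2}{2\pi}\int\frac{|e^{\mathrm it\lambda}-1|^2}{S(\lambda)}d\lambda\to\frac1{2\pi S_0(0)}\int_{\mathbb R}\frac{|e^{\mathrm ix\omega}-1|^2}{|\omega|^{2-2d}}d\omega=C|x|^{1-2d}.\tag{21}$$
For a lower bound, take $a_i=\varphi(i/r)/\Delta$. Since $r=o(N)$, this vector is supported on the sample and $\eta^2\|a\|^2\to0$. Hence
$$\liminf V_\theta\ge2\{\varphi(x)-\varphi(0)\}-\mathcal Q(\varphi).$$
The transforms $\hat\varphi$ are dense among the Hermitian functions in $L^2(|\omega|^{2-2d}d\omega)$. So the supremum of the right side over $\varphi$ is the limit in (21).

Consequently, uniformly for $\sigma=1$ and $|t|\le Tr$, the variances $V_\theta$ are bounded and $V^\infty_\theta-V_\theta\to0$. Jensen's inequality over $0\le t<r$ shows that $r^{-1}\sum_\theta Z_\theta$ is bounded away from zero in probability.

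For $\sigma=-1$, use the filter $\varphi(i/w)$ with $\varphi\ge0$ and $\varphi(0)=1$. Its output has variance $o(\Delta^2)$. It exceeds $\Delta/2$ with probability tending to one under the truth, and to zero uniformly under the hypotheses $(t,-1)$. The change of measure used above gives $\sum_{|t|\le Tr}Z_{(t,-1)}=o_p(r)$.

*Conclusion.* In both cases, the likelihood ratio vectors of the two oracle problems differ by $o_p(r)$ in $\ell^1$ norm. Their sums are at least of order $r$ in probability. The two posteriors therefore merge in total variation, and both are tight on the scale $r$.

The minimum posterior expected loss is shift invariant and is Lipschitz in total variation, uniformly in $\ell$. Taking expectations and letting $\varepsilon\to0$ proves both displayed assertions of the lemma. The second gives (7) in the fixed case. □
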